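\documentclass[letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs,enumitem,parskip}
\usepackage[font=small]{caption}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Cc}{\mathcal{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\Large Optimal Convergence Rates\\ for the Haugazeau-like Projection Algorithm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}

\begin{center}
\begin{minipage}{0.85\textwidth}
\begin{center}\textbf{Abstract}\end{center}
{\small The Haugazeau-like algorithm projects a point onto a sublevel set of a differentiable convex function, at the cost of one gradient and $\mathcal{O}(n)$ operations per iteration. Combettes and Pokutta proved that it converges at a rate $\mathcal{O}(1/t)$. For the same algorithm and under the same assumptions, we prove a rate governed by the size of the balls that fit in the set near the solution. This rate is always $o(1/t)$, and it is linear for almost every position of the solution on the boundary. For every profile of ball sizes, it is optimal up to an absolute constant among deterministic first-order methods in high dimension. In particular, the algorithm converges linearly on every $\ell_p$-ball, $p\in\left]1,+\infty\right[$. For these balls, we also give a dedicated method that reaches any inverse polynomial accuracy with complexity $\mathcal{O}(n)$.}
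\end{minipage}
\end{center}

\section{Introduction}

We study the projection problem
\begin{align}
 \min_{x\in\Cc}\|x-y\|_2,\qquad\Cc=\{x\in\mathbb{R}^n\mid g(x)\leq0\},\label{pb}
\end{align}
where $g\colon\mathbb{R}^n\to\mathbb{R}$ is convex and differentiable, $g(y)>0$, and $g(\hat{x})<0$ for some $\hat{x}\in\mathbb{R}^n$. The Haugazeau-like algorithm \cite{haugazeau68,combettes00} solves it by projecting $y$ onto a sequence of intersections of two halfspaces. It has no parameter and it stores only a few vectors.

Combettes and Pokutta \cite[Thm.~3.1]{cp21} showed that this algorithm converges at a rate $\mathcal{O}(1/t)$ in the objective and $\mathcal{O}(1/\sqrt{t})$ in the distance to the solution, and they deduced a complexity of order $n/\epsilon^2$ for projecting onto the $\ell_p$-ball. To our knowledge, no faster rate has been established for the algorithm since. The rate $1/t$ is attained when the solution is a corner of the set \cite[Sec.~7]{pang15}. However, the set in problem~\eqref{pb} has no corner, which leaves open how fast the algorithm really is and whether another method could do better.

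\paragraph{Contributions.} Let $R=\operatorname{dist}(y,\Cc)$ and let $r(\eta)$ be the largest radius, capped at $R$, of a ball contained in $\Cc$ whose distance to $y$ is at most $R+\eta$. We prove that the number of iterations needed for an error $\epsilon$ in the objective is at most of order
\begin{align*}
 \int_\epsilon^R\frac{R}{\eta+r(\eta)}\,\frac{\mathrm{d}\eta}{\eta}
\end{align*}
(Theorem~\ref{th:up}). Up to an absolute constant, the bound of \cite{cp21} follows by replacing $r$ with $0$. After a finite delay, our bound depends on the set only, and not on the function $g$ describing it. With no additional assumption, it yields a rate $o(1/t)$ on every instance, and a linear rate unless the solution lies in a null subset of the boundary (Corollary~\ref{cor:rates}). We then prove a matching lower bound, for every profile $r$ and all deterministic first-order methods (Theorem~\ref{th:low}). Finally, we show that the algorithm converges linearly on the $\ell_p$-balls, and that a dedicated method projects onto them with complexity $\mathcal{O}(n)$ whenever $1/\epsilon$ is polynomial in $n$ (Section~\ref{sec:lp}).

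\begin{remark}
 When $\nabla g$ is Lipschitz continuous, accelerated methods are available whose rate depends on the square root of a condition number; see Section~\ref{sec:hgz}. We do not improve on them in that setting. Our bound asks for no quantitative regularity of $\nabla g$, and Theorem~\ref{th:low} shows that acceleration is then impossible.
\end{remark}

\section{Preliminaries}

\subsection{Notation and definitions}

We write $\|\cdot\|$ for the Euclidean norm, $B(c,b)$ for the closed ball with center $c$ and radius $b$, $[x]_i$ for the $i$-th entry of $x$, $\llbracket i,j\rrbracket=\{i,\ldots,j\}$, and $\Delta_k$ for the standard simplex in $\mathbb{R}^k$. For $a,b\in\mathbb{R}^n$, let $H(a,b)=\{x\in\mathbb{R}^n\mid\langle x-b,a-b\rangle\leq0\}$.

The assumptions on problem~\eqref{pb} are in force throughout. Its solution is $x^*$ and $R=\|x^*-y\|>0$. Since $g(\hat{x})<0$, the gradient of $g$ does not vanish where $g\geq0$. The optimality conditions state that $g(x^*)=0$ and that $y-x^*$ is a positive multiple of $\nabla g(x^*)$.

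The \emph{profile} of the instance is the function defined for $\eta\geq0$ by
\begin{align*}
 r(\eta)=\max\{b\in\left[0,R\right]\mid\exists c\in\mathbb{R}^n,\ B(c,b)\subset\Cc,\ \|c-y\|\leq R+\eta+b\}.
\end{align*}
The admissible triples $(c,b,\eta)$ form a closed convex set, whose section at a fixed $\eta$ is compact and contains $(x^*,0)$. Hence $r$ is well defined, concave, and nondecreasing. For every concave nondecreasing function $r\colon\left[0,R\right]\to\left[0,R\right]$ and $\epsilon\in\left]0,R\right]$, let
\begin{align*}
 N_r(\epsilon)=\int_\epsilon^R\frac{R}{\eta+r(\eta)}\,\frac{\mathrm{d}\eta}{\eta}.
\end{align*}
For all $\theta\geq1$, we have
\begin{align}
 N_r(\epsilon)+1\leq\frac{R}{\epsilon}
 \quad\text{and}\quad
 N_r(\epsilon/\theta)+1\leq\theta(N_r(\epsilon)+1).\label{scale}
\end{align}
The first inequality holds because $r\geq0$. For the second, split the integral at $R/\theta$. The lower part is at most $\theta N_r(\epsilon)$ because $r(\eta/\theta)\geq r(\eta)/\theta$, and the upper part is at most $\theta-1$.

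A \emph{deterministic first-order method} queries $(g(q),\nabla g(q))$ at successive points $q\in\mathbb{R}^n$ and then outputs a point. Each of these points is an arbitrary function of $y$ and of the previous answers.

\subsection{The Haugazeau-like algorithm}
\label{sec:hgz}

Algorithm~\ref{hgz} is the instance of \cite[Alg.~6.5]{combettes00} analyzed in \cite{cp21}. Line~\ref{hgz:proj} has an explicit solution costing $\mathcal{O}(n)$ operations \cite[Cor.~29.25]{bc17}.

\begin{algorithm}[h]
\caption{Haugazeau-like algorithm}
\label{hgz}
\begin{algorithmic}[1]
\REQUIRE $x_0=y$.
\FOR{$t=0,1,\ldots$}
\STATE$z_t\leftarrow x_t-\displaystyle\frac{g(x_t)}{\|\nabla g(x_t)\|^2}\nabla g(x_t)$ if $g(x_t)>0$, and $z_t\leftarrow x_t$ otherwise
\STATE$x_{t+1}\leftarrow\operatorname{proj}(y,H(y,x_t)\cap H(x_t,z_t))$\label{hgz:proj}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The error in the objective and the depth of the cut at iteration $t$ are denoted by
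\begin{align*}
 \delta_t=R-\|x_t-y\|
 \quad\text{and}\quad
 d_t=\|x_t-z_t\|=\operatorname{dist}(x_t,H(x_t,z_t)).
\end{align*}
Convexity gives $\Cc\subset H(x_t,z_t)$. The characterization of projections then gives $\Cc\subset H(y,x_t)$ by induction. Every $x\in H(y,x_t)$ satisfies $\|x-x_t\|^2\leq\|x-y\|^2-\|x_t-y\|^2$. With $x=x_{t+1}$ and $x=x^*$, this reads
\begin{align}
 d_t^2\leq\|x_{t+1}-x_t\|^2&\leq\|x_{t+1}-y\|^2-\|x_t-y\|^2,\label{step}\\
 \|x_t-x^*\|^2&\leq R^2-\|x_t-y\|^2\leq2R\delta_t.\label{dist}
\end{align}
Thus, $(\delta_t)_{t\in\mathbb{N}}$ is nonnegative and nonincreasing. If $g(x_t)\leq0$, then $x_t=x^*$ and the iterates no longer move. The result of Combettes and Pokutta \cite[Thm.~3.1]{cp21} is
\begin{align}
 R^2-\|x_t-y\|^2\leq\frac{\max\{8\rho^2,2\}R^2}{t+2},
 \quad\text{where}\quad
 \rho=\sup_{t\in\mathbb{N}}\frac{\|\nabla g(x_t)\|\|x_t-\hat{x}\|}{-g(\hat{x})}<+\infty.\label{cp}
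\end{align}
Rates of the same order were obtained by Pang \cite{pang15,pang18}, who also proved a lower bound of order $1/t$ in a model with many constraints \cite[Sec.~6]{pang15}.

Other first-order methods exploit a regularity of $\nabla g$ that holds between every pair of points. If $\nabla g$ is $L$-Lipschitz continuous, then a polylogarithmic number of gradients suffices \cite{usmanova21}, and the optimal count is $\mathcal{O}(\sqrt{1+\lambda L}\ln(1/\epsilon))$, where $\lambda$ is the Lagrange multiplier \cite{zhang22}. It can be achieved without knowing $\lambda$ or $L$ \cite{lin26}. H\"older continuous gradients are treated in \cite{zoll25}, and uniformly smooth sets accessed through their gauge in \cite{liu23}. The ellipsoid method needs no such regularity, but its rate deteriorates with $n$ and each iteration updates an $n\times n$ matrix.

Conditions at the solution alone have been used in other contexts. The Frank-Wolfe algorithm speeds up when the feasible set is sufficiently curved at the solution \cite{dunn79,kerdreux21}. This is the closest analogue of our upper bound, in which the set should instead be sufficiently flat. In unconstrained optimization, a quadratic upper bound at the minimizer is known not to allow acceleration \cite{goujaud22}, and our lower bound is of the same nature.

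\section{Convergence rates versus geometry}

Table~\ref{tab} lists the rates that we obtain for Algorithm~\ref{hgz}. The following sections derive them from a single bound and show that this bound is optimal.

\begin{table}[h]
\caption{Rates of Algorithm~\ref{hgz} for $\delta_t$, and hence for $\|x_t-x^*\|^2$. In every row, the rate given by~\eqref{cp} is $\mathcal{O}(1/t)$. The hidden constants depend on the instance.}
\label{tab}
\centering
\begin{tabular}{lll}
\toprule
\textbf{Situation}&\textbf{Rate}&\textbf{Reference}\\
\midrule
Every instance&$o(1/t)$&Corollary~\ref{cor:rates}(i)\\
$g$ is H\"older smooth at $x^*$, $\nu\in\left]0,1\right[$&$\mathcal{O}(t^{-(1+\nu)/(1-\nu)})$&Corollary~\ref{cor:rates}(ii)\\
$x^*\in B(c,r_0)\subset\Cc$, $r_0\in\left]0,R\right]$&$\mathcal{O}(\exp(-r_0t/(76R)))$&Corollary~\ref{cor:rates}(iii)\\
Every $g$, almost every $x^*\in\partial\Cc$&Linear&Corollary~\ref{cor:rates}(iv)\\
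$\ell_p$-ball, $p\in\left]1,+\infty\right[$, every $y$&Linear&Corollary~\ref{cor:lp}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The upper bound}

The proof of~\eqref{cp} credits each iteration with the progress~\eqref{step}. We use an amortized argument instead. The vector $x_t-y$ is a nonnegative combination of the unit normals of the previous cuts, and we track the sum $W_t$ of its coefficients. An iteration that makes little progress must increase $W_t$. On the other hand, a large ball inside $\Cc$ forces $W_t$ to stay close to $\|x_t-y\|$. This use of an inscribed ball is akin to the margin argument for the perceptron \cite{novikoff62}.

\begin{theorem}
\label{th:up}
 Consider Algorithm~\ref{hgz} on problem~\eqref{pb}, with profile $r$, and let $\tau=\sup\{\delta_t/d_t\mid t\in\mathbb{N},\ g(x_t)>0\}$. Then
 \begin{align}
  1\leq\tau\leq\min\left\{\rho,\ \sup_{t\in\mathbb{N}}\frac{\|\nabla g(x_t)\|}{\|\nabla g(x^*)\|}\right\}.\label{tau}
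 \end{align}
 For all $\epsilon\in\left]0,R\right]$, we have $\delta_t\leq\epsilon$ and $\|x_t-x^*\|^2\leq2R\epsilon$ whenever
 \begin{align}
  t\geq76\,\tau^2(N_r(\epsilon)+1).\label{rate1}
 \end{align}
 Furthermore, there exists $t_0\in\mathbb{N}$, independent of $\epsilon$, such that the same conclusion holds whenever
 \begin{align}
  t\geq t_0+76\,N_r(\epsilon).\label{rate2}
 \end{align}
\end{theorem}

\begin{proof}
 By translation, we can assume that $y=0$. Let $R_t=\|x_t\|=R-\delta_t$. By~\eqref{dist}, it suffices to bound $\delta_t$.

 \emph{Step 1: the depth of the cuts.} Since $x^*\in H(x_0,z_0)$, we have $d_0\leq R=\delta_0$, so $\tau\geq1$. Suppose that $g(x_t)>0$, so that $d_t=g(x_t)/\|\nabla g(x_t)\|$. By convexity, the point $x_t+\frac{g(x_t)}{g(x_t)-g(\hat{x})}(\hat{x}-x_t)$ belongs to $\Cc$. Hence
 \begin{align*}
  \delta_t\leq\operatorname{dist}(x_t,\Cc)\leq\frac{g(x_t)\|x_t-\hat{x}\|}{-g(\hat{x})}\leq\rho d_t.
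 \end{align*}
 Moreover, $\nabla g(x^*)=-\|\nabla g(x^*)\|x^*/R$, so $g(x_t)\geq\langle\nabla g(x^*),x_t-x^*\rangle\geq\|\nabla g(x^*)\|\delta_t$, i.e.,
 \begin{align}
  \frac{\delta_t}{d_t}\leq\frac{\|\nabla g(x_t)\|}{\|\nabla g(x^*)\|}.\label{depth}
 \end{align}
 This proves~\eqref{tau}.

 \emph{Step 2: one iteration.} Suppose that $g(x_t)>0$ and let $a_t=-\nabla g(x_t)/\|\nabla g(x_t)\|$. The point $x_{t+1}$ minimizes $\|x\|^2/2$ subject to the affine constraints $\langle x_t,x-x_t\rangle\geq0$ and $\langle a_t,x-x_t\rangle\geq d_t$. Thus, there are multipliers $\alpha_t\geq0$ and $\beta_t>0$ such that
 \begin{align}
  x_{t+1}=\alpha_tx_t+\beta_ta_t,\qquad
  \alpha_t\langle x_t,x_{t+1}-x_t\rangle=0,\qquad
  \langle a_t,x_{t+1}-x_t\rangle=d_t.\label{kkt}
 \end{align}
 Indeed, if $\beta_t$ were zero, then $x_{t+1}$ would be the minimizer under the first constraint alone. This minimizer is $x_t$, which violates the second constraint.

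 Let $m_t=(1-\alpha_t)R_t$. We claim that
 \begin{align}
  \beta_td_t\leq R_{t+1}^2-R_t^2=\beta_t^2-m_t^2.\label{one}
 \end{align}
 By~\eqref{kkt}, $\langle x_{t+1},x_{t+1}-x_t\rangle=\beta_td_t$, and adding $\langle x_t,x_{t+1}-x_t\rangle\geq0$ gives the inequality. If $\alpha_t=0$, the equality holds because $R_{t+1}=\beta_t$ and $m_t=R_t$. If $\alpha_t>0$, then $x_{t+1}-x_t$ is orthogonal to $x_t$. Since $\beta_ta_t=(x_{t+1}-x_t)+(1-\alpha_t)x_t$, both sides of the equality are then equal to $\|x_{t+1}-x_t\|^2$. This proves~\eqref{one}. As $\beta_t^2-m_t^2\leq2\beta_t(\beta_t-m_t)$, we obtain
 \begin{align}
  \beta_t-m_t\geq\frac{d_t}{2}.\label{gain}
 \end{align}

 \emph{Step 3: the total weight.} Let $W_0=0$ and, as long as $g(x_t)>0$, let $W_{t+1}=\alpha_tW_t+\beta_t$. By~\eqref{kkt}, the triangle inequality, and induction, $W_t\geq R_t$. Let $B(c,b)$ be any ball contained in $\Cc$. It is contained in every cut, so $\langle a_t,c-x_t\rangle\geq d_t+b$. By~\eqref{kkt},
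 \begin{align*}
  \langle x_{t+1},c-x_{t+1}\rangle
  =\alpha_t\langle x_t,c-x_t\rangle+\beta_t(\langle a_t,c-x_t\rangle-d_t)
  \geq\alpha_t\langle x_t,c-x_t\rangle+\beta_tb.
 \end{align*}
 By induction and the Cauchy-Schwarz inequality,
 \begin{align}
  bW_t\leq\langle x_t,c-x_t\rangle\leq R_t(\|c\|-R_t).\label{ball}
 \end{align}

 \emph{Step 4: one scale.} Let $\eta>0$ and $\theta\geq1$. Suppose that $\delta_t\leq\eta$ and $d_t\geq\eta/(2\theta)$ for the $k\geq1$ consecutive indices $t\in\llbracket s,s+k-1\rrbracket$. We show that
 \begin{align}
  k\leq\frac{52\,\theta^2R}{\eta+r(\eta)}.\label{phase}
 \end{align}
 We have $R_{s+k}^2-R_s^2\leq R^2-R_s^2\leq2R\eta$. Summing~\eqref{step} and~\eqref{one} over these indices therefore gives
 \begin{align}
  k\eta\leq8\theta^2R
  \quad\text{and}\quad
  \sum_{t=s}^{s+k-1}\beta_t\leq4\theta R.\label{sums}
 \end{align}
 If $r(\eta)=0$, we are done. Otherwise, apply~\eqref{ball} to a ball of radius $b=r(\eta)$ with $\|c\|\leq R+\eta+b$. For all $t\in\llbracket s,s+k\rrbracket$, we get
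 \begin{align}
  0\leq W_t-R_t\leq\frac{R_t(\eta+\delta_t)}{b}\leq\frac{2\eta R_t}{b}.\label{excess}
 \end{align}
 Let $t\in\llbracket s,s+k-1\rrbracket$. Then $(1-\alpha_t)(W_t-R_t)\leq2\eta\beta_t/b$. This is clear if $\alpha_t\geq1$, and otherwise it follows from~\eqref{excess} and $m_t\leq\beta_t$. Together with~\eqref{gain}, it yields
 \begin{align*}
  W_{t+1}-W_t=(\beta_t-m_t)-(1-\alpha_t)(W_t-R_t)\geq\frac{\eta}{4\theta}-\frac{2\eta}{b}\beta_t.
 \end{align*}
 By~\eqref{excess}, $W_s\geq R-\eta$ and $W_{s+k}\leq R+2\eta R/b$. Summing over $t$ and using~\eqref{sums}, $b\leq R$, and $\theta\geq1$,
 \begin{align*}
  \frac{k\eta}{4\theta}\leq\eta+\frac{2\eta R}{b}+\frac{8\theta\eta R}{b}\leq\frac{11\,\theta\eta R}{b}.
 \end{align*}
 Hence $kr(\eta)\leq44\,\theta^2R$. Adding the first inequality in~\eqref{sums} proves~\eqref{phase}.

 \emph{Step 5: all scales.} Let $t_1\in\mathbb{N}$ and $\theta\geq1$ be such that $\delta_t\leq\theta d_t$ for all $t\geq t_1$. For $\eta>0$, let $k(\eta)$ be the number of indices $t\geq t_1$ with $\eta/2<\delta_t\leq\eta$. These indices are consecutive, so $k(\eta)$ satisfies~\eqref{phase}. An index $t\geq t_1$ with $\delta_t>\epsilon$ is counted in $k(\eta)$ for all $\eta\in\left[\delta_t,2\delta_t\right[\subset\left[\epsilon,2R\right]$. Therefore,
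 \begin{align*}
  \operatorname{card}\{t\geq t_1\mid\delta_t>\epsilon\}
  \leq\frac{1}{\ln(2)}\int_\epsilon^{2R}k(\eta)\frac{\mathrm{d}\eta}{\eta}
  \leq\frac{52\,\theta^2}{\ln(2)}(N_r(\epsilon)+1).
 \end{align*}
 Since $52/\ln(2)<75.1$ and $(\delta_t)_{t\in\mathbb{N}}$ is nonincreasing, the choice $t_1=0$ and $\theta=\tau$ proves the claim under~\eqref{rate1}. In particular, $x_t\to x^*$. The gradient of a differentiable convex function is continuous, so by~\eqref{depth} we can also take $\theta^2=1.01$ for some large enough $t_1$. This proves the claim under~\eqref{rate2}, with $t_0=t_1+76$.
\end{proof}

By~\eqref{scale} and~\eqref{tau}, Theorem~\ref{th:up} contains the bound~\eqref{cp} up to an absolute constant.

\begin{remark}
 Steps 2--4 only use that $H(x_t,z_t)$ is a halfspace containing $\Cc$ at distance $d_t$ from $x_t$. Thus, the guarantee under~\eqref{rate1} holds for any such cuts, provided that $\tau<+\infty$. This covers subgradient cuts for a nonsmooth $g$, and the deepest cut among several constraints under the linear metric inequality of \cite{pang15}.
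\end{remark}

\subsection{The rate at a boundary point}

\begin{corollary}
\label{cor:rates}
 Consider Algorithm~\ref{hgz} on problem~\eqref{pb}.
 \begin{enumerate}[label=(\roman*)]
  \item We always have $\delta_t=o(1/t)$ and $\|x_t-x^*\|=o(1/\sqrt{t})$.
  \item Suppose that $g(x)\leq\langle\nabla g(x^*),x-x^*\rangle+L\|x-x^*\|^{1+\nu}$ for all $x$ near $x^*$, where $L>0$ and $\nu\in\left]0,1\right]$. Then $\delta_t=\mathcal{O}(t^{-(1+\nu)/(1-\nu)})$ if $\nu<1$, and the convergence is linear if $\nu=1$.
  \item Suppose that $x^*$ belongs to a ball of radius $r_0\in\left]0,R\right]$ contained in $\Cc$. Then, for all $t\in\mathbb{N}$,
  \begin{align*}
   \delta_t\leq R\min\left\{\exp\left(1-\frac{r_0t}{76\,\tau^2R}\right),\ \exp\left(-\frac{r_0(t-t_0)}{76R}\right)\right\}.
  \end{align*}
  \item There is a set $Z\subset\partial\Cc$ of $(n-1)$-dimensional Hausdorff measure zero, depending only on $\Cc$, such that the convergence is linear for every $y\notin\Cc$ whose projection is not in $Z$.
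 \end{enumerate}
\end{corollary}

\begin{proof}
 Let $u=(x^*-y)/R$ and $\gamma=\|\nabla g(x^*)\|$, so that $\nabla g(x^*)=-\gamma u$. For $\eta>0$ and $b\in\left[0,R\right]$, let $B_{\eta,b}=B(x^*+(\eta+b)u,b)$. If $g\leq0$ on $B_{\eta,b}$, then $r(\eta)\geq b$. A point of $B_{\eta,b}$ can be written $x=x^*+\eta u+z$ with $\|z\|^2\leq2b\langle z,u\rangle$. Hence $h=\langle x-x^*,u\rangle$ satisfies
 \begin{align}
  h\geq\eta,\qquad\|x-x^*\|\leq\eta+2b,\qquad\|x-x^*\|^2\leq2(\eta+b)h.\label{cap}
 \end{align}

 (i) Fix $K>0$ and let $b=K\eta$. By differentiability at $x^*$ and~\eqref{cap}, $g\leq-\gamma\eta+o(\eta)$ on $B_{\eta,b}$ as $\eta\to0$. Thus $r(\eta)/\eta\to+\infty$, so $N_r(\epsilon)=o(1/\epsilon)$. For every $a>0$, condition~\eqref{rate1} therefore holds with $\epsilon=a/t$ when $t$ is large enough.

 (ii) Let $b=a\eta^{(1-\nu)/(1+\nu)}$, where $a>0$ satisfies $L(4a)^{(1+\nu)/2}\leq\gamma$. If $a$ and then $\eta$ are small enough, we have $\eta\leq b\leq R$ and the assumption holds on $B_{\eta,b}$. By~\eqref{cap}, on this ball,
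 \begin{align*}
  g(x)\leq-\gamma h+L(4bh)^{(1+\nu)/2}\leq-\gamma h+\gamma\eta^{(1-\nu)/2}h^{(1+\nu)/2}\leq0.
 \end{align*}
 Hence $N_r(\epsilon)=\mathcal{O}(\epsilon^{-(1-\nu)/(1+\nu)})$ if $\nu<1$, and $N_r(\epsilon)=\mathcal{O}(\ln(R/\epsilon))$ if $\nu=1$. We conclude by Theorem~\ref{th:up}.

 (iii) Here $r\geq r_0$, so $N_r(\epsilon)\leq(R/r_0)\ln(R/\epsilon)$. It remains to solve~\eqref{rate1} and~\eqref{rate2} for $\epsilon$, using $R/r_0\geq1$ and $\delta_t\leq R$.

 (iv) Almost every boundary point of a compact convex set with nonempty interior belongs to a ball of positive radius contained in the set \cite{mcmullen74}; see also \cite{schuett90}. Apply this to the sets $\Cc\cap B(\hat{x},j)$ for all integers $j\geq1$. It follows that the set $Z$ of points of $\partial\Cc$ lying in no ball of positive radius contained in $\Cc$ has measure zero. We conclude by (iii).
\end{proof}

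Note that (iv) is a statement about almost every solution $x^*$. The set of points $y$ that project onto $Z$ may have positive volume.

\subsection{The lower bound}

Let $R>0$ and let $\bar{r}\colon\left[0,R\right]\to\left[0,R\right]$ be concave and nondecreasing. We denote by $\mathcal{P}(R,\bar{r})$ the class of instances of problem~\eqref{pb}, in any dimension, such that
\begin{align*}
 \operatorname{dist}(y,\Cc)=R,\qquad r\geq\bar{r}\ \text{ on }\left[0,R\right],\qquad\sup_{x\in\mathbb{R}^n}\|\nabla g(x)\|\leq2\|\nabla g(x^*)\|.
\end{align*}
The last condition ensures that $\tau\leq2$, and it only makes the lower bound stronger. The proof uses the resisting oracle of Nemirovski and Yudin \cite{ny83} and the smoothing of Nesterov \cite{nesterov05}. As in \cite{drori22}, each query reveals one more coordinate of the solution. The point is to choose the sizes of these coordinates so that the prescribed balls fit in the set at all scales simultaneously.

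\begin{theorem}
\label{th:low}
 Let $\epsilon\in\left]0,R\right]$, let $T\in\mathbb{N}$ satisfy $T\leq N_{\bar{r}}(\epsilon)/8$, and let $n\geq2T+3$. For every deterministic first-order method making at most $T$ queries, even one that knows $R$ and $\bar{r}$, there is an instance of $\mathcal{P}(R,\bar{r})$ in $\mathbb{R}^n$ on which its output $x$ satisfies $\|x-x^*\|^2\geq R\epsilon/2$.
\end{theorem}

\begin{proof}
 By scaling, we can assume that $R=1$. We take $y=0$ and assume that the method makes exactly $T$ queries.

 \emph{Step 1: the scales.} Let $\eta_{T+1}=0$, $\eta_T=\epsilon$, and
 \begin{align*}
  \eta_{i-1}=\eta_i+8\eta_i(\eta_i+\bar{r}(\eta_i))\quad\text{for }i=T,\ldots,1.
 \end{align*}
 We check by downward induction that $\eta_i\leq1$ and $N_{\bar{r}}(\eta_i)\geq8i$ for all $i\in\llbracket0,T\rrbracket$. This holds for $i=T$. Suppose that it holds for some $i\geq1$. On $\left[\eta_i,1\right]$, the integrand of $N_{\bar{r}}$ is at most its value at $\eta_i$, which is $8/(\eta_{i-1}-\eta_i)$. Since $N_{\bar{r}}(\eta_i)\geq8$, we get $\eta_{i-1}\leq1$, and then $N_{\bar{r}}(\eta_{i-1})\geq N_{\bar{r}}(\eta_i)-8$. This completes the induction. For $i\in\llbracket1,T\rrbracket$, we also have $\eta_i+8\eta_i^2\leq1$, so $\eta_i\leq1/3$.

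 \emph{Step 2: the instance.} Let $u_0,\ldots,u_{T+1}$ be orthonormal vectors, to be chosen in Step 4. Let $\xi_0=\sqrt{1-\eta_0/2}$ and, for $i\in\llbracket1,T+1\rrbracket$, let $\xi_i=\sqrt{(\eta_{i-1}-\eta_i)/2}>0$, so that $\sum_{j>i}\xi_j^2=\eta_i/2$. Define the unit vector $x^*=\sum_{j=0}^{T+1}\xi_ju_j$ and, for $i\in\llbracket1,T+1\rrbracket$,
 \begin{align*}
  w_i=\frac{2\eta_i}{\xi_i}u_i-\sum_{j>i}\xi_ju_j,\qquad
  v_i=x^*+w_i,\qquad
  f_i(x)=\langle v_i,x^*-x\rangle-\eta_i.
 \end{align*}
 Then $w_{T+1}=0$ and $\langle w_i,x^*\rangle=3\eta_i/2$. The components of $v_i$ along $u_j$ vanish for $j>i$, so the function $f_i(x)=1+\eta_i/2-\langle v_i,x\rangle$ depends only on $u_0,\ldots,u_i$. For $i\in\llbracket1,T\rrbracket$, we have $\xi_i^2=4\eta_i(\eta_i+\bar{r}(\eta_i))$ and $\eta_i+\bar{r}(\eta_i)\leq2$, so
 \begin{align}
  \|w_i\|^2=\frac{\eta_i}{\eta_i+\bar{r}(\eta_i)}+\frac{\eta_i}{2}\leq\frac{2\eta_i}{\eta_i+\bar{r}(\eta_i)}
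  \quad\text{and}\quad
  \|v_i\|^2=1+3\eta_i+\|w_i\|^2\leq4.\label{norms}
 \end{align}
 With $\sigma=\min_{i\in\llbracket1,T+1\rrbracket}\xi_i^2>0$, let
 \begin{align}
  g(x)=\max_{\mu\in\Delta_{T+1}}\ \sum_{i=1}^{T+1}[\mu]_if_i(x)-\frac{\sigma}{2}\sum_{i=1}^T[\mu]_i^2.\label{hard}
 \end{align}
 The objective is strictly concave on $\Delta_{T+1}$, so it has a unique maximizer $\mu(x)$. Hence $g$ is convex and differentiable, with $\nabla g(x)=-\sum_i[\mu(x)]_iv_i$.

 \emph{Step 3: membership in the class.} We have $f_{T+1}\leq g\leq\max_if_i$ and $f_i(x^*)=-\eta_i$. Thus $g(x^*)=0=f_{T+1}(x^*)$, and consequently $\nabla g(x^*)=-x^*$. It follows that $g$ takes negative values and that $x^*$ is the projection of $0$ onto $\Cc$. By~\eqref{norms}, $\|\nabla g\|\leq2=2\|\nabla g(x^*)\|$.

 Let $\eta\in\left[0,1\right]$, $b=\bar{r}(\eta)$, and $c=(1+\eta+b)x^*$. Using $\|v_i\|\leq(1+\|v_i\|^2)/2=1+3\eta_i/2+\|w_i\|^2/2$, we get
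 \begin{align*}
  \max_{B(c,b)}f_i
  =-(\eta+b)\left(1+\frac{3\eta_i}{2}\right)-\eta_i+b\|v_i\|
  \leq-\eta-\eta_i+\frac{b\|w_i\|^2}{2}.
 \end{align*}
 This is nonpositive for $i=T+1$. For $i\leq T$, concavity and monotonicity give $\bar{r}(\eta)\eta_i\leq\bar{r}(\eta_i)\max\{\eta,\eta_i\}$, so $b\|w_i\|^2/2\leq\max\{\eta,\eta_i\}$ by~\eqref{norms}. Therefore $B(c,b)\subset\Cc$ and $r(\eta)\geq\bar{r}(\eta)$. The instance belongs to $\mathcal{P}(1,\bar{r})$.

 \emph{Step 4: the resisting oracle.} Let $i\in\llbracket1,T\rrbracket$ and let $q$ be orthogonal to $u_i,\ldots,u_{T+1}$. For all $j\geq i$, we have $\langle w_j,q\rangle=0$, so $f_j(q)=1+\eta_j/2-\langle x^*,q\rangle$. Hence $f_i(q)-f_j(q)\geq\xi_{i+1}^2\geq\sigma$ for all $j>i$. Suppose that $[\mu(q)]_j>0$ for some $j>i$. Then $[\mu(q)]_i<1$, and moving weight from $j$ to $i$ increases the objective in~\eqref{hard} at a rate at least $\sigma-\sigma[\mu(q)]_i>0$, a contradiction. Thus, $\mu(q)$ is supported on $\llbracket1,i\rrbracket$, and $(g(q),\nabla g(q))$ can be computed from $q$ and $u_0,\ldots,u_i$ by restricting~\eqref{hard} to this face of the simplex.

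 Now choose any unit vector $u_0$. When the method makes its $i$-th query $q_i$, choose a unit vector $u_i$ orthogonal to $u_0,\ldots,u_{i-1},q_1,\ldots,q_i$, and answer with the restricted maximum. When it outputs $x$, choose a unit vector $u_{T+1}$ orthogonal to $u_0,\ldots,u_T,q_1,\ldots,q_T,x$. This is possible because $n\geq2T+3$. Each $q_i$ is orthogonal to $u_i,\ldots,u_{T+1}$, so all the answers are those of the final function $g$. Finally, $\|x-x^*\|^2\geq\xi_{T+1}^2=\epsilon/2$.
\end{proof}

\begin{corollary}
 Let $\epsilon\in\left]0,R/5\right]$. The smallest number of queries with which a deterministic first-order method can guarantee $\|x-x^*\|^2\leq2R\epsilon$ on $\mathcal{P}(R,\bar{r})$ lies between
 \begin{align*}
  \frac{N_{\bar{r}}(\epsilon)+1}{45}
  \quad\text{and}\quad
  305\,(N_{\bar{r}}(\epsilon)+1).
 \end{align*}
 Algorithm~\ref{hgz} achieves the upper bound for all $R$, $\bar{r}$, and $\epsilon$ simultaneously.
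\end{corollary}

\begin{proof}
 The upper bound follows from Theorem~\ref{th:up}, since $\tau\leq2$ and $N_r\leq N_{\bar{r}}$. If $T$ queries suffice, then Theorem~\ref{th:low} with $5\epsilon$ in place of $\epsilon$ gives $8T>N_{\bar{r}}(5\epsilon)$, and in particular $T\geq1$. By~\eqref{scale}, $9T\geq N_{\bar{r}}(5\epsilon)+1\geq(N_{\bar{r}}(\epsilon)+1)/5$.
\end{proof}

For a constant profile $\bar{r}=r_0>0$, the complexity is of order $(R/r_0)\ln(1/\epsilon)$ as $\epsilon\to0$, so the factor $R/r_0$ cannot be replaced with its square root. The profile $\bar{r}=0$ shows that the rate $o(1/t)$ is not uniform over all instances.

\subsection{The \texorpdfstring{$\ell_p$}{lp}-balls}
\label{sec:lp}

Let $p\in\left]1,+\infty\right[$ and $g=\|\cdot\|_p^p-1$. The complexity of projection obtained in \cite{cp21} is $\mathcal{O}(n\rho^2R^2/\epsilon^2)$. For the same algorithm, the dependence on $\epsilon$ is in fact logarithmic.

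\begin{corollary}
\label{cor:lp}
 For every $p\in\left]1,+\infty\right[$ and every $y$ outside the $\ell_p$-ball, Algorithm~\ref{hgz} converges linearly, at a rate depending on $p$ and $y$.
\end{corollary}

\begin{proof}
 Let $E$ be the subspace of vectors that vanish wherever $y$ does. The map $\nabla g$ leaves $E$ invariant, so by~\eqref{kkt} the iterates are those of the algorithm run in $E$. We can thus assume that $y$ has no zero entry. Since $y-x^*$ is a multiple of $\nabla g(x^*)$, the point $x^*$ has no zero entry either. Hence $g$ is twice continuously differentiable near $x^*$, and Corollary~\ref{cor:rates}(ii) applies with $\nu=1$.
\end{proof}

To remove the dependence on $y$, one can use the separability of $g$, which reduces the problem to scalar equations coupled by one multiplier. Liu and Ye \cite{liu10} solve such equations by nested bisections. Won, Lange, and Xu \cite{won22} use nested Newton iterations, and they prove quadratic convergence after a damped phase whose bound depends on the data. We use the same reduction, but we start Newton's method from a point computed on a short table. Here, we count as one operation each arithmetic operation, comparison, exponential, and logarithm, as well as the rounding of a number of size $\mathcal{O}(n)$ to an array index. Real powers are already needed to evaluate $g$ or to solve a linear minimization.

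\begin{theorem}
\label{th:lp}
 Let $p\in\left]1,+\infty\right[$. For all $n\geq2$, $y\in\mathbb{R}^n$, and $\epsilon\in\left]0,1\right[$, a point of the $\ell_p$-ball within Euclidean distance $\epsilon$ of the projection of $y$ can be computed with complexity
 \begin{align*}
  \mathcal{O}\left(n\ln\left(2+\frac{\ln(1/\epsilon)}{\ln(n)}\right)\right),
 \end{align*}
 where the constant depends only on $p$.
\end{theorem}

The proof is in Appendix~\ref{apx}. For $\epsilon=n^{-k}$ with $k$ fixed, the complexity is $\mathcal{O}(n)$. This is optimal, and it is also the complexity of a linear minimization over the $\ell_p$-ball.

\appendix

\section{An application of Newton's method}
\label{apx}

We prove Theorem~\ref{th:lp}. All constants depend only on $p$, and $q=p/(p-1)$. By padding $y$ with zeros, we can assume that $n$ exceeds any given constant. We can also assume that $\|y\|_p>1$ and, by symmetry, that $y\geq0$. The zero entries of $y$ are zero in $x^*$, so the index $i$ ranges only over the positive entries.

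\paragraph{A change of variables.} The optimality conditions are $\|x^*\|_p=1$ and $[y-x^*]_i=\lambda[x^*]_i^{p-1}$ for some $\lambda>0$, with $0<[x^*]_i<[y]_i$. Write $[x^*]_i=[y]_i/(1+e^{s_i^*})$ and $\lambda=(\|y\|_p-1)e^{m^*}$. The conditions become
\begin{align}
 \psi(s_i^*)=m^*+c_i\ \text{ for all }i,\qquad\sum_i\omega_ih(s_i^*)=1,\label{sys}
\end{align}
where $\omega_i=[y]_i^p$, $c_i=\ln(\|y\|_p-1)+(p-2)\ln([y]_i)$, and
\begin{align*}
 \psi(s)=s+(p-2)\ln(1+e^s),\qquad h(s)=(1+e^s)^{-p}.
\end{align*}
Differentiating, we find
\begin{align}
 \min\{1,p-1\}\leq\psi'\leq\max\{1,p-1\},\qquad|\psi''|\leq|p-2|,\qquad h'<0,\qquad|h''|\leq p|h'|.\label{der}
\end{align}
We have $\lambda=\|y-x^*\|_q$, and the $\ell_p$- and $\ell_q$-norms are within a factor $\sqrt{n}$ of the Euclidean norm. Hence
\begin{align*}
 \|y\|_p-1\leq\|y-x^*\|_p\leq n\lambda
 \quad\text{and}\quad
 \lambda\leq\sqrt{n}\,\|y-x^*\|\leq\sqrt{n}\left\|y-\frac{y}{\|y\|_p}\right\|\leq n(\|y\|_p-1).
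\end{align*}
That is, $|m^*|\leq\ln(n)$.

\paragraph{The start point.} For $|m|\leq\ln(n)$, we define numbers $s_i(m)$ such that, for some constant $K$,
\begin{align}
 |\psi(s_i(m))-m-c_i|\leq K/\sqrt{n}.\label{back}
\end{align}
\begin{enumerate}[label=(\alph*)]
 \item If $c_i\leq-2\ln(n)$, let $z=e^{m+c_i}\leq1/n$ and define $s_i(m)$ by $h(s_i(m))=1-pz$. Then $e^{s_i(m)}=(1-pz)^{-1/p}-1=z(1+\mathcal{O}(z))$, so $\psi(s_i(m))=m+c_i+\mathcal{O}(1/n)$.
 \item If $c_i\geq p\ln(n)$, let $z=e^{-(m+c_i)/(p-1)}\leq1/n$ and $s_i(m)=\ln(1/z-1)$. Then $h(s_i(m))=e^{-q(m+c_i)}$ and $\psi(s_i(m))=m+c_i+\ln(1-z)$.
 \item Otherwise, let $\hat{c}_i=\lfloor c_i\sqrt{n}\rfloor/\sqrt{n}$, and obtain $s_i(m)$ by solving $\psi(s)=m+\hat{c}_i$ to accuracy $1/\sqrt{n}$ by bisection. By~\eqref{der}, the root has size $\mathcal{O}(\ln(n))$, so this costs $\mathcal{O}(\ln(n))$ operations. The result depends on $i$ only through $\hat{c}_i$, which takes $\mathcal{O}(\sqrt{n}\ln(n))$ values.
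\end{enumerate}
Let $F(m)=\sum_i\omega_ih(s_i(m))$. In $\mathcal{O}(n)$ operations, we precompute $\sum\omega_i$ and $\sum\omega_ie^{c_i}$ over the indices of type (a), $\sum\omega_ie^{-qc_i}$ over those of type (b), and $\sum\omega_i$ over those of type (c) for each value of $\hat{c}_i$. Each evaluation of $F$ then costs $\mathcal{O}(\sqrt{n}\ln(n)^2)$ operations.

If $m>m^*+K/\sqrt{n}$, then~\eqref{sys} and~\eqref{back} give $s_i(m)>s_i^*$ for all $i$, so $F(m)<1$. Likewise, $F(m)>1$ if $m<m^*-K/\sqrt{n}$. We bisect the interval $\left[-\ln(n),\ln(n)\right]$, keeping the upper half when $F\geq1$ at the midpoint and the lower half otherwise. Although $F$ need not be monotone, $m^*$ remains within distance $K/\sqrt{n}$ of the current interval. After $\mathcal{O}(\ln(n))$ steps, we obtain $m$ with $|m-m^*|=\mathcal{O}(1/\sqrt{n})$. By~\eqref{der} and~\eqref{back}, $\max_i|s_i(m)-s_i^*|=\mathcal{O}(1/\sqrt{n})$. The total cost, including that of listing the numbers $s_i(m)$, is $\mathcal{O}(n+\sqrt{n}\ln(n)^3)=\mathcal{O}(n)$.

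\paragraph{The Newton step.} Given $(s_i)_i$ with $\theta=\max_i|s_i-s_i^*|\leq1$, define $(s_i^+)_i$ and $m^+$ by linearizing~\eqref{sys}:
\begin{align*}
 \psi(s_i)+\psi'(s_i)(s_i^+-s_i)=m^++c_i,\qquad
 \sum_i\omega_i\big(h(s_i)+h'(s_i)(s_i^+-s_i)\big)=1.
\end{align*}
Eliminating the $s_i^+$ leaves one linear equation in $m^+$, with coefficient $\sum_i\omega_ih'(s_i)/\psi'(s_i)<0$. The step is thus well defined and costs $\mathcal{O}(n)$ operations.

By~\eqref{der}, $|h''(s)|\leq pe^p|h'(s_i)|$ whenever $|s-s_i|\leq1$. Subtracting~\eqref{sys} and applying Taylor's formula at $s_i$, we get
\begin{align*}
 s_i^+-s_i^*=\frac{m^+-m^*}{\psi'(s_i)}+\mathcal{O}(\theta^2)
 \quad\text{and}\quad
 \sum_i\pi_i(s_i^+-s_i^*)=\mathcal{O}(\theta^2),
\end{align*}
where the weights $\pi_i=\omega_ih'(s_i)/\sum_j\omega_jh'(s_j)$ are positive and sum to $1$. Substituting the first relation into the second and using~\eqref{der} gives $m^+-m^*=\mathcal{O}(\theta^2)$. Therefore, $\max_i|s_i^+-s_i^*|\leq K'\theta^2$ for some constant $K'\geq1$.

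\paragraph{The output.} For $n$ large enough, the start point satisfies $K'\theta\leq n^{-1/4}$, so $\theta\leq n^{-2^k/4}$ after $k$ Newton steps. Let $[\tilde{x}]_i=[y]_i/(1+e^{s_i})$ and $x=\tilde{x}/\|\tilde{x}\|_p$. Since $s\mapsto\ln(1+e^s)$ is $1$-Lipschitz continuous, we have $|\ln([\tilde{x}]_i/[x^*]_i)|\leq\theta$, and hence $|\ln([x]_i/[x^*]_i)|\leq2\theta$. Thus,
\begin{align*}
 \|x-x^*\|\leq(e^{2\theta}-1)\|x^*\|\leq7\theta\sqrt{n}.
\end{align*}
This is at most $\epsilon$ for some $k=\mathcal{O}(\ln(2+\ln(1/\epsilon)/\ln(n)))$, which proves Theorem~\ref{th:lp}.\qed

\end{document}
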